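# Tight Bounds on the Serial Work of Parallel Dual Coordinate Descent under Random Permutations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-core dual coordinate descent for linear SVM computes gradients in parallel, and then serially updates the variables whose projected gradients reach a threshold $\tau$. The number of these serial steps limits the speedup. We study its worst case for the hinge loss, a fixed block size, and a new random permutation in every sweep. For instances of norm at most one, $C\ge1$, and optimal primal value at most $F\ge2$, the expected number is $O(\min\{(F/\tau)^{3/2},F/\tau^2\})$, whatever the size of the data. We construct data attaining this bound when $\tau$ is small, $F$ exceeds a constant, and the stopping tolerance is at most $\sqrt\tau$. For sufficiently large $F$ and a fixed threshold-to-tolerance ratio of at most $1/2$, the published rule for lowering the threshold improves the worst case by at most a logarithmic factor. Lowering it only after a sweep that selects nothing gives $O(F/\tau)$ steps, which is optimal for reducing the projected gradient to $\tau$.

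**Keywords:** dual coordinate descent, linear SVM, multi-core computing, lower bounds

## 1. INTRODUCTION

Dual coordinate descent (CD) [6] is a standard way to train linear SVM. Chiang, Lee, and Lin [3] parallelize it by evaluating a block of gradient components simultaneously and applying serial CD steps only where the projected gradient is large. Their method succeeds if few variables are selected. They prove finite termination and observe a small serial share in experiments, but give no bound on the number of serial steps. In this work, we ask how large this number can be, and how much a better selection rule could reduce it.

Earlier complexity results are mainly of two kinds.

1. **Bounds on sweeps or visited coordinates.** These include data-dependent linear rates for cyclic CD [5, 12] and rates for independent sampling [11]. Li and Sun [9] recently obtained tight rates for random permutations, without constraints or thresholds. Such results do not separate parallel gradient evaluations from serial updates.
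2. **Bounds on updates that do not grow with the data.** The perceptron argument [10] gives order $1/\tau^2$, and it adapts to the method of [3]. Greedy and lazy methods [2, 4, 7] reach accuracy $\tau$ with order $1/\tau$ updates, but they select variables differently.

We show that under random permutations the exponent for the method of [3] is $3/2$. The table gives the worst-case expected number of serial steps. It assumes the hinge loss, a fixed block size, instances of norm at most one, $C\ge1$, and optimal primal value at most $F\ge 2$. The stopping tolerance is $\varepsilon$, and the final threshold is $\tau=\delta\varepsilon$.

| Threshold rule | Upper bound | Lower bound | Conditions for the lower bound |
|---|---|---|---|
| Fixed [3, Algorithm 4] | $\min\{(F/\tau)^{3/2},F/\tau^2\}$ | the same | $\tau$ small, $\varepsilon\le\delta$, $F\ge292$ |
| Adaptive [3, Section 4.3] | $\min\{(F/\tau)^{3/2},F/\tau^2\}$ | $F/(\varepsilon^2\log(1/\varepsilon))$ | $\delta\le1/2$, $\varepsilon\le10^{-3}$, $F\ge F_0(\varepsilon,\delta)$ |
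| Halved after idle sweeps | $F/\tau$ | the same | $\tau\le1/4$ |

The first two rows are our main results. The third adapts known arguments [2, 4] and identifies how much can be gained.

Section 2 describes the algorithm. Section 3 treats a fixed threshold, and Section 4 treats decreasing thresholds. Section 5 discusses limitations. All proofs are in the supplementary materials that follow the references.

## 2. PARALLEL DUAL CD AND ITS SERIAL WORK

In this section, we fix the setting and explain what a count of serial steps must control.

### 2.1 Linear SVM and Parallel Dual CD

We absorb the labels into the instances $x_1,\dots,x_l\ne0$. The dual problem is

$$\min_{0\le\alpha_i\le C}\ f(\alpha)=\tfrac12\|w\|^2-\sum_i\alpha_i,\qquad w=\sum_i\alpha_ix_i .$$

Its optimal value $f^*$ satisfies

$$-f^*=\min_w\ \tfrac12\|w\|^2+C\sum_i\max(0,1-w^Tx_i).$$

Write $g_i(w)=w^Tx_i-1=\nabla_if(\alpha)$ and $q_i=\|x_i\|^2$. The projected gradient $\nabla_i^Pf$ equals $\min(0,g_i)$ if $\alpha_i=0$, equals $\max(0,g_i)$ if $\alpha_i=C$, and equals $g_i$ otherwise.

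For $F\ge2$, let $\mathcal P(F)$ be the class of problems with

$$\|x_i\|\le1,\qquad C\ge1,\qquad -f^*\le F .$$

The numbers of instances and features are unrestricted. Dividing all instances by $R$ and multiplying $C$ by $R^2$ multiplies $\alpha$ and $f$ by $R^2$ and preserves all gradients. We use this scaling to normalize our examples.

**Algorithm 1** The method of [3], with $0<\delta<1$, $0<\varepsilon\le1$, and $\tau=\delta\varepsilon$

1. Set $\alpha=0$ and $w=0$.
2. Draw a uniform permutation and cut it into consecutive blocks of size $b$. The last block may be smaller.
3. For each block $\bar B$:
   - Compute $\nabla_i^Pf(\alpha)$, $i\in\bar B$, in parallel, and select the indices with $|\nabla_i^Pf(\alpha)|\ge\tau$.
   - For each selected $i$ in order, take the *step*
   $$d=\min(\max(\alpha_i-g_i(w)/q_i,0),C)-\alpha_i,\qquad \alpha_i\leftarrow\alpha_i+d,\qquad w\leftarrow w+dx_i .$$
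4. Let $M$ be the largest $|\nabla_i^Pf|$ computed in line 3. Stop if $M\le\varepsilon$; otherwise return to line 2.

This is Algorithm 4 of [3] in exact arithmetic, with its guard $\bar\varepsilon$ against tiny steps set to zero. That algorithm leaves the splitting into blocks open. We use random permutations, as recommended for dual CD in [6].

A *sweep* is one execution of lines 2–4. An index is *visited* when its turn comes, whether or not it is selected. Let $S$ be the total number of steps. The first step in a block is always nonzero, so $w$ changes between $S/b$ and $S$ times. Constants in $O$, $\Omega$, $\lesssim$, and $\gtrsim$ depend only on $b$.

### 2.2 Difficulties in Counting Serial Steps

A selected variable may make almost no progress, because its gradient is out of date or its step is clipped at a bound. We therefore count blocks. Call a block *long* if its steps satisfy $\sum|d|\ge\tau/2$.

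**Lemma 1** *On $\mathcal P(F)$, for any permutations:*

*(a) each long block lowers $f$ by at least $\tau^2/8$;*

*(b) each sweep has at most $16F/\tau$ long blocks;*

*(c) $S$ is at most $2b$ times the number of long blocks.*

*These statements remain true if the threshold $\tau\le1$ changes between sweeps.*

Parts (a) and (c) give the perceptron-type bound $O(F/\tau^2)$. To improve it, we must show that a limited number of sweeps removes most of the objective gap. To prove a lower bound, we must make many variables cross the threshold repeatedly, although we do not control their order.

## 3. THE WORST CASE FOR A FIXED THRESHOLD

### 3.1 The Idea of the Construction

We first argue informally, with $F$ constant. Take two parallel instances whose lengths differ by about $\sqrt\tau$, and call them *drivers*. They pull one weight toward two different values. It oscillates with amplitude $\sqrt\tau$ for $\tau^{-1/2}$ sweeps, while dual mass passes from one driver to the other.

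Now add order $1/\tau$ *followers*, coupled to this weight with strength $\sqrt\tau$. The oscillation changes their gradients by order $\tau$, which is enough to select them. Their combined feedback is too weak to stop the oscillation. Under random permutations a follower keeps meeting the weight in different states, so the number of steps has order $\tau^{-1/2}\cdot\tau^{-1}$.

### 3.2 The Data and the Matching Bounds

Let $m\ge1$ be an integer with $m\tau$ small, and set

$$C=48m,\qquad r=200\sqrt{m\tau},\qquad \eta=10\tau/r,\qquad\lambda=1-\eta. \tag{1}$$

Below, the vectors $e_0$, $e_j$, and $u$ are unit vectors of distinct features. There are three *central* instances,

$$x_i=e_0/t_i,\qquad (t_1,t_2,t_3)=(1,\ 1-r,\ -2). \tag{2}$$

The first two are the drivers. The third is an outlier that supplies them with dual mass.

There are also $m$ groups of $N$ followers, where $N$ is even and of order $1/\tau$. Each group has its own feature $u$, and each follower has its own feature $e_j$. A group consists of $N/2$ pairs

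$$x_j=u+e_j+\eta e_0\quad\text{(coupled)},\qquad x_{j'}=(u+e_{j'})/\lambda\quad\text{(plain)}. \tag{3}$$

The next two theorems show that, up to constants, no data are worse than disjoint copies of (1)–(3). Define

$$W(F,\tau)=\min\{(F/\tau)^{3/2},\ F/\tau^2\}.$$

**Theorem 1** *On every problem in $\mathcal P(F)$, Algorithm 1 has $E[S]=O(W(F,\tau))$. The same bound holds under the adaptive rule of Section 4.1.*

**Theorem 2** *For each $b$ there is $\tau_0>0$ with the following property. If $\tau\le\tau_0$, $\varepsilon\le\delta$, and $F\ge292$, then Algorithm 1 has $E[S]=\Omega(W(F,\tau))$ on some problem in $\mathcal P(F)$.*

The construction also limits the speedup. On (1)–(3), conditional on an event of probability at least $1/3$, there are $\Omega(\sqrt{m/\tau})$ sweeps that each select at least $l/53$ variables in expectation. Every instance has at most three nonzeros. A constant share of the work in these sweeps is therefore serial, however many cores are available.

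### 3.3 Relation with Earlier Analyses

Gladin and Ibodova [5, Theorem 4] analyze the slow transfer of mass between two parallel instances, which is the mechanism of our drivers. The Hessian of a group is close to the permutation-invariant matrices studied by Lee and Wright [8]. The new element is the weak coupling, which turns each driver step into many serial steps.

Like Li and Sun [9], our upper bound tracks the progress still available on unvisited coordinates. Their inequality concerns unconstrained steps that are all executed. We need a different argument for bounds, thresholds, and outdated gradients.

## 4. DECREASING THRESHOLDS

### 4.1 The Adaptive Rule

To avoid selecting too many variables early, [3, Section 4.3] uses the threshold $\delta\varepsilon_1$, starting from $\varepsilon_1=0.1\ge\varepsilon$. After a sweep with $M<\varepsilon_1$, it stops if $\varepsilon_1\le\varepsilon$ and otherwise sets $\varepsilon_1\leftarrow\max(\varepsilon,\varepsilon_1/10)$.

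The gradients in $M$ are evaluated at different points. An instance of small norm can move $w$ a long way while showing only a small gradient, so an occasional sweep passes the test far from the optimum. The threshold never rises again, and these occasional errors accumulate.

**Theorem 3** *Let $\delta\le1/2$ and $\varepsilon\le10^{-3}$. For every $b$ and every $F\ge F_0(\varepsilon,\delta)$, there is a problem in $\mathcal P(F)$ on which Algorithm 1 with the adaptive rule has*

$$E[S]=\Omega\!\left(\frac{F}{\varepsilon^2\log(1/\varepsilon)}\right).$$

For fixed $\delta$, this matches Theorem 1 up to the logarithm.

### 4.2 An Optimal Rule

Call a sweep *idle* if it selects nothing. All its gradients are then evaluated at one point. The *idle rule* starts with the threshold $2^j\tau\in(1/2,1]$, where $j$ is an integer. It halves the threshold after each idle sweep, and stops after an idle sweep at threshold $\tau$. This is the halving device of Braun, Pokutta, and Zink [2]. The lower bound below is a version of the usual simplex sparsity example; see [4].

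**Theorem 4** *On $\mathcal P(F)$, for any permutations, the idle rule returns a point with $\|\nabla^Pf\|_\infty<\tau$ after at most $512bF/\tau$ steps. Conversely, for $\tau\le1/4$, there is a problem in $\mathcal P(F)$ on which every feasible point with $\|\nabla^Pf\|_\infty\le\tau$ has at least $\lfloor F\rfloor\lfloor1/(4\tau)\rfloor$ nonzero variables.*

Thus no method in the general framework of [3, Algorithm 5] that starts at zero and reaches this accuracy has a better worst-case order of updates.

## 5. DISCUSSION AND CONCLUSIONS

### 5.1 Limitations

We count serial steps, not running time, and the idle rule may spend more sweeps on parallel gradient evaluation. We do not consider shrinking or optimize the dependence on $b$. In the examples for Theorems 2 and 3, $C$ may grow with $F$. For the adaptive rule, we do not know the worst case when $F$ is fixed and $\varepsilon\to0$.

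### 5.2 Conclusions

In the range of Theorem 2, the worst-case serial work of randomly permuted parallel dual CD exceeds the optimal order by the factor $\min\{\sqrt{F/\tau},1/\tau\}$. The adaptive rule does not remove this gap in general, but the idle rule does.

# Supplementary Materials

## I. BASIC FACTS AND PROOF OF LEMMA 1

A step $d$ taken at gradient $G=g_i(w)$ has $Gd\le0$ and $q_i|d|\le|G|$. It therefore lowers $f$ by

$$|Gd|-q_id^2/2\ \ge\ |Gd|/2\ \ge\ q_id^2/2. \tag{4}$$

Any feasible $\alpha$ with $f(\alpha)\le0$, in particular any iterate or optimum, has $\|w\|^2\le2\|\alpha\|_1$. Hence $-F\le f(\alpha/2)\le-\|\alpha\|_1/4$, and

$$\|\alpha\|_1\le4F,\qquad\|w\|^2\le8F. \tag{5}$$

Neither (4) nor (5) needs $\|x_i\|\le1$.

**Proof of Lemma 1.** While the steps already taken in a block have total length below $\tau/2$, every gradient has changed by less than $\tau/2$. The next step then has $|G|>\tau/2$, and $G$ has the sign it had at selection. Applying (4) to the shortest prefix of total length at least $\tau/2$ gives (a).

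Each variable moves at most once per sweep. By (5), a sweep has $\sum|d|\le8F$, which gives (b).

In a block that is not long, every step is nonzero and satisfies $q_i|d|<\tau/2<|G|$, so it is clipped. Since $|d|<C$, it takes a variable from $(0,C)$ to a bound. The number of variables in $(0,C)$ starts at zero and grows by at most $b$ in each long block. This gives (c). ∎

## II. PROOF OF THEOREM 1

We ignore the stopping test, which can only increase $S$. Let $Z$ be the set of feasible $z$ with $\|z\|_1\le8F$, and define

$$H(\alpha,v)=\max_{z\in Z}\ g(v)^T(\alpha-z).$$

For an iterate $\alpha$, this function is $12F$-Lipschitz in $v$.

Consider one sweep from a given iterate $(\alpha,w)$ to $(\alpha^+,w^+)$, and let $\Delta$ be its decrease of $f$. Put

$$\rho^2=E[\Delta]+F\tau,\qquad\theta=\rho/F .$$

Since $\rho^2\le2F\le F^2$, we have $\theta\le1$.

Let $w_s$ be the model at the start of block $s$, and let $\Delta_s$ be the decrease in that block. By (4) and Cauchy–Schwarz, every model $w'$ occurring in the block satisfies

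$$\|w'-w_s\|^2\le2b\Delta_s. \tag{6}$$

**Lemma 2** $E[H(\alpha,w^+)]\lesssim F\rho$.

**Proof.** *Step 1: progress available on unvisited variables.* Define

$$\psi_i(v)=\max\{-g_i(v)d-\tau|d|-q_id^2/2:\ 0\le\alpha_i+d\le C\}\ge0 .$$

Let $i$ belong to block $s$. If it is not selected, then $\psi_i(w_s)=0$. Otherwise its step is taken at some $w'$, and is at least as good as $d/2$ for every feasible $d$. Hence

$$-g_i(w_s)d\le2\Delta_s+q_id^2/4+\sqrt{q_i}\,|d|\,\|w'-w_s\|\le2\Delta_s+q_id^2/2+\|w'-w_s\|^2 .$$

By (6), $\psi_i(w_s)\le4b\Delta_s$ in both cases.

Let $U_s$ be the set of indices not visited before block $s$, and let $s(i)$ be the block containing $i$. Put $\Psi_s=\sum_{i\in U_s}\psi_i(w_s)$. Given the past, each member of $U_s$ belongs to block $s$ with probability $p_s=|\bar B_s|/|U_s|$, which is nonrandom. Therefore

$$\sum_sp_sE[\Psi_s]=E\sum_i\psi_i(w_{s(i)})\lesssim\rho^2. \tag{7}$$

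Write $d_i=\alpha_i^+-\alpha_i$. From the start of block $s$ to the end of the sweep, $f$ changes by

$$\sum_{i\in U_s}g_i(w_s)d_i+\tfrac12\|w^+-w_s\|^2 .$$

By (4), this is at most $-\sum_{i\in U_s}q_id_i^2/2$. Thus

$$\tfrac12\|w^+-w_s\|^2\le\Psi_s+8F\tau. \tag{8}$$

For each fixed $i$ we have $E[\Psi_{s(i)}]\le\sum_sp_sE[\Psi_s]$, so

$$E\|w^+-w_{s(i)}\|^2\lesssim\rho^2. \tag{9}$$

*Step 2: the mean of $w^+$.* Fix $z\in Z$. Taking $d=\theta(z_i-\alpha_i)$ in the definition of $\psi_i$ gives

$$g_i(w_{s(i)})(\alpha_i-z_i)\le\psi_i(w_{s(i)})/\theta+\tau|\alpha_i-z_i|+\theta(\alpha_i-z_i)^2/2 .$$

By (7) and $\|\alpha-z\|_1\le12F$, the expected sum over $i$ is at most $O(F\rho)$. By (9), replacing each $w_{s(i)}$ by $w^+$ costs another $O(F\rho)$. Since $g$ is affine and $z$ is arbitrary,

$$H(\alpha,E[w^+])\lesssim F\rho. \tag{10}$$

*Step 3: the variance of $w^+$.* Compare with ordinary CD, run from $\alpha$ in the same order with every index selected. Denote its steps by $\tilde d_i$ and its final model by $\tilde w^+$. Let $w'$ and $\tilde w$ be the two models when $i$ is visited, and let $\Pi_i$ be the projection onto $[-\alpha_i,C-\alpha_i]$. Then

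$$\tilde d_i=\Pi_i(-g_i(\tilde w)/q_i),\qquad d_i=\Pi_i(-(g_i(w')+\xi_i)/q_i).$$

Here $\xi_i=0$ if $i$ is selected. Otherwise $\xi_i=g_i(w_s)-g_i(w')-\nabla_i^Pf$, with the projected gradient taken at the start of the block. In both cases $|\xi_i|\le\tau+\sqrt{q_i}\|w'-w_s\|$.

Put $h_i=d_i-\tilde d_i$. Since $\Pi_i$ is monotone and 1-Lipschitz,

$$q_ih_i^2\le-h_i\big(x_i^T(w'-\tilde w)+\xi_i\big).$$

The visit therefore increases $\|w'-\tilde w\|^2$ by at most

$$-q_ih_i^2-2\xi_ih_i\ \le\ -q_ih_i^2/2+2\tau|h_i|+2\|w'-w_s\|^2. \tag{11}$$

Summing, and using (6) and $\|h\|_1\le8F$, gives

$$\|w^+-\tilde w^+\|^2+\tfrac12\sum_iq_ih_i^2\lesssim\Delta+F\tau. \tag{12}$$

Together with (4), this also gives $\sum_iq_i\tilde d_i^2\lesssim\Delta+F\tau$.

The left side of (11), with $\xi_i=0$, shows that each ordinary CD step is a nonexpansive map of the model. Omitting index $i$ from the ordinary sweep thus changes $\tilde w^+$ by at most $\sqrt{q_i}|\tilde d_i|$.

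Generate the permutation by sorting independent uniform keys. The Efron–Stein inequality [1, Theorem 3.1], applied coordinatewise, states that a function $X$ of these keys satisfies

$$E\|X-EX\|^2\le\sum_iE\|X-X_i\|^2$$

whenever $X_i$ does not depend on key $i$. Take $X=\tilde w^+$, and let $X_i$ be the result with $i$ omitted. The variance of $\tilde w^+$ is then $O(\rho^2)$. By (12), so is that of $w^+$. The lemma follows from (10) and the Lipschitz property of $H$. ∎

**Lemma 3** *If the preceding sweep started at $(\alpha^-,w^-)$, then $f(\alpha)-f^*\lesssim H(\alpha^-,w)+F\rho$.*

**Proof.** The blocks preceded by fewer than $\theta l$ indices have $\sum p_s\ge\theta$. By (7), one of them has $E[\Psi_s]\lesssim\rho^2/\theta=F\rho$. For this $s$, (8) gives $E\|w^+-w_s\|^2\lesssim F\rho$.

Since $f$ does not increase before block $s$,

$$\tfrac12\|w_s-w\|^2\le\sum_{i\notin U_s}g_i(w)(\alpha_i-\alpha_i^-)+\sum_{i\notin U_s}g_i(w)(\alpha_i^--\alpha_i^+).$$

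The second sum is at most $H(\alpha^-,w)$, because the vector equal to $\alpha^-$ on $U_s$ and to $\alpha^+$ elsewhere lies in $Z$.

For the first sum, $f(\alpha)\le f(\alpha^-)$ implies

$$g(w)^T(\alpha-\alpha^-)\le\tfrac12\|w-w^-\|^2\le16F.$$

The visited set is uniform and has size below $\theta l$, so the first sum has expectation at most $16F\theta=16\rho$. Hence

$$E\|w^+-w\|^2\lesssim H(\alpha^-,w)+F\rho .$$

Finally, for an optimum $(\alpha^*,w^*)$,

$$f(\alpha)-f^*=g(w^+)^T(\alpha-\alpha^*)+\tfrac12\|w^+-w\|^2-\tfrac12\|w^+-w^*\|^2 .$$

Take expectations and apply Lemma 2. ∎

**Proof of Theorem 1.** Let $R_k$ be the expectation of $f-f^*$ after $k$ sweeps. This sequence is nonincreasing. Lemmas 2 and 3 and Jensen's inequality give

$$R_{k+1}^2\le R_k^2\le A\,(R_{k-1}-R_{k+1}+F\tau),\qquad k\ge1,$$

for some $A$ with $F\le A\lesssim F^2$.

If $R_{2k}^2>2AF\tau$, then $R_{2j-2}\ge R_{2j}+R_{2j}^2/(2A)$ for all $1\le j\le k$. Consequently $1/R_{2j}-1/R_{2j-2}\ge1/(3A)$, and $R_{2k}\le3A/k$. In either case,

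$$R_{2k}\lesssim F^2/k+F\sqrt{F\tau}.$$

By Lemma 1, the expected number of long blocks is at most $32kF/\tau+8R_{2k}/\tau^2$. With $k=\lceil\sqrt{F/\tau}\rceil$, this is $O((F/\tau)^{3/2})$. It is also at most $8F/\tau^2$. Lemma 1(c) now bounds $E[S]$.

The bound on long blocks holds from any starting point with $f\le0$. For the adaptive rule, apply it at each threshold and sum the resulting geometric series. ∎

## III. PROOF OF THEOREM 2

Consider (1)–(3), with $m\tau\le\tau_0$ for a sufficiently small $\tau_0=\tau_0(b)$. We assume $\tau^{-1/2}\le N\le\tau^{-1}$ and fix $N$ in Section III.2. Set $K=\lfloor m/(2r)\rfloor$. Since $\varepsilon\le\delta$,

$$\tau\le\varepsilon\le\sqrt\tau\le r/200 .$$

The primal point $e_0+\sum u$, summed over the groups, shows that

$$-f^*\le(m+1)/2+3C/2\le73m.$$

### III.1 The Drivers Keep Oscillating

Write $w_0=w^Te_0=Y+\phi$, where

$$Y=\alpha_1+\alpha_2/t_2-\alpha_3/2$$

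and $\phi$ is the contribution of the coupled followers. By (5), at all times

$$0\le\phi\le292m\eta\le r/10. \tag{13}$$

A step on central instance $i$ moves $w_0$ to $t_i$, unless it is clipped on the way. We record three consequences.

**(A)** We always have $Y\le1$, because a step raising $Y$ ends with $w_0\le1$. Hence $\alpha_1+\alpha_2\le1+C/2<C$. A step lowers $\alpha_2/t_2$ by at most $2r$. A driver step that lowers $Y$ leaves $Y\ge1-6r/5$.

**(B)** Suppose driver $i$ is visited, and no central step precedes it in its block. From then until the next central step, $w_0\ge Y\ge t_i-r/5$. If $i=1$ or $\alpha_2>0$, then also $w_0\le t_i+r/5$.

Indeed, a selected driver ends with $w_0\ge t_i$, with equality if $\alpha_i>0$. An unselected driver satisfied the same conditions up to $\tau$ at the start of its block. Now use (13) and $Y\le1$.

**(C)** A sweep starting with $\alpha_2>0$ or $\alpha_3<C$ has $M>\varepsilon$.

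Suppose instead that $M\le\varepsilon$. Central instance $i$ can then be selected only when $|w_0-t_i|\le2\varepsilon$. For the first one selected, $Y$ lies in $[t_i-2\varepsilon-r/10,\ t_i+2\varepsilon]$ both before and after its step. Thus $|w_0-t_i|\le r/5$, and no other central instance is selected. Whether or not a central step occurs, $w_0$ varies by at most $2r/5$ during the sweep. However, the test requires $w_0\ge1-\varepsilon$ when instance 1 is evaluated. It also requires $w_0\le1-r+\varepsilon$ when instance 2 is evaluated, if $\alpha_2>0$, or when instance 3 is evaluated, if $\alpha_3<C$. This is a contradiction.

**Lemma 4** *There is an event $\mathcal G$, determined by the first $600m$ permutations and of probability at least $1/3$, on which the algorithm runs for at least $K$ sweeps. On $\mathcal G$, throughout sweeps $600m+1,\dots,K$, instance 3 is not selected, $\alpha_2>0$, and $|w_0-1|\le2r$.*

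**Proof.** Let $\mathcal G$ be the intersection of two events:

1. At least $m$ of the first $6m$ sweeps visit the central instances in the order $3,2,1$.
2. No block in the first $600m$ sweeps contains two central instances.

The first has probability at least $1/2$, since $m$ is a median of $\mathrm{Bin}(6m,1/6)$. The second fails with probability $O(1/N)$. Thus $P(\mathcal G)\ge1/3$. Assume that $\mathcal G$ holds.

Each step raises $\alpha_3$ by less than 7, so $\alpha_3<C$ during the first $6m$ sweeps. In each of these with order $3,2,1$, the visit to 3 leaves $w_0\le-3/2$ until the next central step. Driver 2 then raises $\alpha_2/t_2$ by at least 2. By (A), $\alpha_2/t_2\ge2m-2rK>0$ from the end of sweep $6m$ through sweep $K$. By (C), none of the first $K$ sweeps passes the stopping test.

Among the first $600m$ sweeps, any two consecutive ones contain a visit to 3 whose preceding central visit was to a driver. At that visit $Y\ge3/4$ by (B), so $g_3\le-1$. There are two possibilities. Either the visit raises $\alpha_3$ by at least $1/2$ and lowers $f$ by at least $1/4$, or it leaves $\alpha_3=C$ and $Y\ge1/2$. The first occurs at most $292m$ times, so the second occurs within $586m$ sweeps.

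After that, (A) keeps $Y\ge1/2$, and instance 3 is never selected again. After one more sweep, (A) and (B) give $1-6r/5\le Y\le1$ permanently. ∎

From now on we condition on $\mathcal G$. The later permutations remain independent and uniform.

### III.2 Most Followers Become Positive

Fix a group, and put

$$a_j=w^Te_j,\qquad\sigma=\sum_ja_j,\qquad\gamma_j=\sigma+a_j-\lambda,\qquad\zeta=\eta(w_0-1).$$

A coupled follower has $a_j=\alpha_j$ and $g_j=\gamma_j+\zeta$. A plain follower has $a_j=\alpha_j/\lambda$ and $g_j=\gamma_j/\lambda$.

By (5), $|\zeta|\le2\sqrt\tau$ at all times. A step raising $a_j$ ends with $g_j\le0$, so always

$$\sigma\le\lambda+2\sqrt\tau\le2. \tag{14}$$

In particular, no follower reaches $C$. With $a^*=\lambda/(N+1)$, define

$$\Phi=\tfrac12\sum_j(a_j-a^*)^2+\tfrac12(\sigma-Na^*)^2,\qquad\text{so that}\quad \partial\Phi/\partial a_j=\gamma_j .$$

Consider one of the sweeps $600m+1,\dots,K$, conditional on its starting point. Throughout it, $|\zeta|\le20\tau$. Let $D_j$ be the change in $a_j$. For a selected follower,

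$$D_j=-\min\Big(a_j,\frac{\gamma_j+\zeta}{2+\eta^2}\Big)\ \ \text{(coupled)},\qquad D_j=-\min\Big(a_j,\frac{\gamma_j}2\Big)\ \ \text{(plain)}. \tag{15}$$

The step changes $\Phi$ by $\gamma_jD_j+D_j^2\le-D_j^2+20\tau|D_j|$. Since $\sum|D_j|\le4$, the value after the sweep satisfies

$$\Phi^+\le\Phi-\sum_jD_j^2+80\tau. \tag{16}$$

Call a visit *leading* if it is the group's first visit in its block. At a leading visit, $\gamma_j$ has not changed since the start of the block. With $\beta=\max(0,\lambda-\sigma)$ evaluated at that time,

$$|a_j-\beta|=|\min(a_j,\gamma_j)|\le3|D_j|+21\tau. \tag{17}$$

This follows from (15) if $j$ is selected, and from $|\nabla_j^Pf|<\tau$ otherwise.

At the start of the sweep, let $V=\sum_j(a_j-\sigma/N)^2$. Then $\Phi\le V/2+(\sigma-Na^*)^2$, and we bound the two terms separately.

*The term $V$.* Condition on the positions of all instances outside the group. At least $N/b-1\ge N/(2b)$ leading positions differ from the group's last position. Fix one, occupied by $j$, and let $j'$ occupy the last position. Exchanging $j$ and $j'$ does not change $\beta$ at the leading position. Hence

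$$E(a_j-\beta)^2\ge\tfrac14E(a_j-a_{j'})^2=\frac{V}{2(N-1)} .$$

Summing and using (17) gives $V\lesssim E\sum D_j^2+N\tau^2$.

*The term $(\sigma-Na^*)^2$.* If $\sigma\ge Na^*$, then (14) gives $\sigma-Na^*\le a^*+2\sqrt\tau\le3\sqrt\tau$. Otherwise, consider the first follower $j$ visited in the group. It is uniform and its visit is leading, and

$$E\min(a_j,\gamma_j)\le E\gamma_j\le\sigma-Na^*<0 .$$

By (17), $(\sigma-Na^*)^2\lesssim E\sum D_j^2+\tau^2$.

Together these bounds give $\Phi\lesssim E\sum D_j^2+\tau$. By (16),

$$E[\Phi^+]\le(1-c)\Phi+O(\tau)$$

for some $c=c(b)\in(0,1)$. By (14), $\Phi=O(1)$. Therefore, after $O(\log(1/\tau))$ further sweeps and until sweep $K$, we have $E[\Phi]\le c_1\tau$, where $c_1\ge1$ depends only on $b$.

Now choose $N$ as the largest even integer at most $1/(32c_1\tau)$. It lies in the assumed range when $\tau_0$ is small. Since $a^*\ge1/(2N)$, the expected number of zero followers in the group is at most $8N^2c_1\tau\le N/4$. Thus, at the start of each of these sweeps, the group has in expectation at least $N/4$ pairs with both members positive.

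### III.3 Counting the Steps

Fix such a pair $(j,j')$ at the start of a sweep. Until one member is visited,

$$g_j-\lambda g_{j'}=a_j-a_{j'}+\eta(w_0-1),$$

and $a_j-a_{j'}$ is constant. The two intervals $[t_i-r/5,t_i+r/5]$, $i=1,2$, are $3r/5$ apart, and $3r\eta/5=6\tau$. Hence there is a driver $i$, determined by the starting point, such that $|g_j-\lambda g_{j'}|\ge3\tau$ whenever $w_0$ lies in its interval. At such a time, at least one member has projected gradient of magnitude above $\tau$.

Among the four indices $1,2,j,j'$, consider the event that $i$ comes first and a follower comes second, in a later block. It has probability $1/6-O(1/l)$. By (B), $w_0$ lies in the interval of driver $i$ at the start of that later block. Exchanging $j$ and $j'$ preserves both the event and the state at that time. In at least one of the two orders, the earlier follower is selected. The pair therefore causes a step with probability at least $1/13$.

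Each of these sweeps thus has at least $mN/52$ steps in expectation. We have $K=\lfloor\sqrt{m/\tau}/400\rfloor$, so for small $\tau_0$ the initial $600m+O(\log(1/\tau))$ sweeps number at most $K/2$. Removing the conditioning gives

$$E[S]\ge\frac13\cdot\frac K2\cdot\frac{mN}{52}\gtrsim(m/\tau)^{3/2}. \tag{18}$$

The argument is unchanged if further instances on disjoint features are present. Indeed, (4) and (5) apply to each part separately, and extra instances only make shared blocks less likely.

Take $m=\lfloor\min(F/292,\tau_0/\tau)\rfloor$, and use $\lfloor F/(292m)\rfloor$ disjoint copies of the data. All norms are at most 2, so scaling with $R=2$ gives a problem in $\mathcal P(F)$. Summing (18) over the copies yields

$$E[S]\gtrsim F\sqrt m/\tau^{3/2}\gtrsim W(F,\tau).\qquad∎$$

## IV. PROOF OF THEOREM 3

We first take $b=1$. Choose the integer $L\ge2$ with $\kappa=10^{-(L+1)}\in[\varepsilon,10\varepsilon)$, and set

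$$\eta=2\delta\kappa,\qquad N=\kappa^{-2}/100,\qquad\mu_k=10^{-k}/3,\qquad\nu=\sqrt{2/C}.$$

The data consist of:

- two drivers $e_0$ and $-e_0$;
- helpers $\mu_ke_0+(1-\mu_k)\nu u_1$, for $k=1,\dots,L$;
- followers $e_j+\eta e_0+(1-3\eta)\nu u_2$, for $j=1,\dots,N$;
- many copies of each of the two anchors $\nu u_1$ and $\nu u_2$.

Here the drivers and helpers are called central. The notation $o(1)$ refers to $C\to\infty$ with $\varepsilon$ and $\delta$ fixed. The primal point $(u_1+u_2)/\nu+3\eta\sum_{j\ge1}e_j$ has value below $2.6C$ for large $C$, so we use $-f^*\le3C$.

Let $K=\lfloor C/7\rfloor$. By (4) and Cauchy–Schwarz, the driver variables stay at most $\sqrt{6CK}<C$ during the first $K$ sweeps.

*The threshold falls quickly.* Use enough copies that, with probability at least $3/4$, both anchors are visited before every other type of instance in the first sweep. Assume this event. The two first visits set $\nu w^Tu_1=\nu w^Tu_2=1$.

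Put $k_1=1+8L(L+2)^3$. During the first $k_1$ sweeps, as long as $\varepsilon_1>\kappa$, induction over the subsequent visits gives

$$w_0\in\{-1,0,1\}+o(1),\qquad\nu w^Tu_1=1+o(1),$$

and no follower or anchor takes a further step. To check this, note that:

- A follower has $|g_j|\le4\eta+o(1)<10\delta\kappa\le\delta\varepsilon_1$, and an anchor has gradient $o(1)$.
- A selected driver sets $w_0=\pm1$.
- Helper $k$ has gradient $\mu_k(w_0-1)+o(1)$. If selected, it takes a positive step of length at most $3/\mu_k$. This sets $w_0=1+o(1)$ and changes $\nu w^Tu_1$ by $o(1)$.

Suppose that $\varepsilon_1=10^{-k}$ with $k\le L$, and consider the central orders of the next two sweeps. With probability at least $(L+2)^{-3}$, the first ends with $-e_0$, and the second begins with $-e_0$ followed by helper $k$. Assume this happens and $\varepsilon_1$ has not already fallen after the first sweep.

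In the second sweep, helper $k$ has gradient of magnitude $\frac23\varepsilon_1+o(1)$. It is selected because $\delta\le1/2$, and it moves $w_0$ to $1+o(1)$. Every other central instance shows gradient $o(1)$. Thus $M<\varepsilon_1$, and $\varepsilon_1$ falls. By Markov's inequality, $\varepsilon_1$ reaches $\kappa$ within $k_1$ sweeps with probability at least $3/4$. Assume this event too.

*The threshold then stays fixed through sweep $K$.* In a sweep with $M<\kappa$, the total movement of $w_0$ would be at most

$$2\kappa+\sum_k\kappa/\mu_k+N\eta\kappa<1 .$$

But the test requires $w_0>1-\kappa$ at one driver and $w_0<-1+\kappa$ at the other. So the threshold remains $\delta\kappa=\eta/2$, and the algorithm does not stop.

*Many steps follow.* By (5), the follower variables sum to at most $\sqrt N\|w\|\le\sqrt{24NC}$. Hence $\nu w^Tu_2=1+o(1)$ throughout, and the second anchor is never selected again. Therefore

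$$g_j=\alpha_j-3\eta+\eta w_0+o(1).$$

A follower with $\alpha_j\le3\eta$ is selected if it is visited when $w_0\le-2/3$. One with $\alpha_j>3\eta$ is selected if it is visited when $w_0\ge2/3$.

At the start of a sweep, choose $N/2$ followers of one kind and the driver $\pm e_0$ of the corresponding sign. The visit to this driver leaves $\pm w_0\ge1-\kappa$. Let $n_0=\lfloor N/(10L)\rfloor$. The $L+2$ central instances divide the chosen followers into gaps of exchangeable sizes. So the gap after this driver contains at least $n_0$ of them with probability at least

$$1-\frac{n_0(L+2)}{N/2}\ge\frac12 .$$

In that case, either $n_0$ followers are selected, or follower steps move $w_0$ by at least $1/4$. In the latter case, (4) and Cauchy–Schwarz show that there are at least $1/(32\eta^2\Delta)$ steps, where $\Delta$ is the sweep's decrease of $f$. This number is at least $N/64$ if $\Delta\le200$. At most $3C/200\le K/8$ sweeps have $\Delta>200$.

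In expectation, at least $(K-k_1)/2-K/8\ge K/4$ sweeps therefore contain at least $\min(n_0,N/64)$ steps. Hence

$$E[S]\gtrsim\frac{CN}{L}\gtrsim\frac{C}{\varepsilon^2\log(1/\varepsilon)} .$$

*General $b$.* Add copies of a unit vector on a new feature. They add at most $1/2$ to the optimal value, and have gradient zero after the first of them is visited. They do not affect the test in the first sweep, where $M\ge1$ anyway. As their number grows, the probability that any block in the first $K$ sweeps contains two original instances tends to zero. Outside that event, the original instances follow the run with $b=1$. Their step count in these sweeps is bounded, so the lower bound on its expectation persists.

Finally, take $C=F/12$ and scale with $R=2$. ∎

## V. PROOF OF THEOREM 4

After an idle sweep at threshold $2t$, convexity and (5) give

$$f(\alpha)-f^*\le\nabla f(\alpha)^T(\alpha-\alpha^*)\le2t\|\alpha-\alpha^*\|_1\le16Ft .$$

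The bound $16Ft$ also holds at the start, where $t>1/2$. By Lemma 1(a), at most $128F/t$ long blocks occur at threshold $t$. Summing over the thresholds gives at most $256F/\tau$, and Lemma 1(c) gives $S\le512bF/\tau$. Every sweep either takes a step or is idle, so the algorithm terminates. Its last sweep certifies $\|\nabla^Pf\|_\infty<\tau$.

For the converse, take $C=1$ and $\lfloor F\rfloor$ disjoint groups of $N=\lfloor1/(4\tau)\rfloor$ instances $u+e_j$. The optimal primal value is at most $F/2$, so scaling with $R=\sqrt2$ gives a problem in $\mathcal P(F)$. Before scaling, a group has $g_j=\sigma+\alpha_j-1$, where $\sigma$ is the sum of its variables.

Suppose that $\|\nabla^Pf\|_\infty\le\tau$ and that one variable of the group is zero. Then $\sigma\ge1-\tau\ge3/4$. Every positive variable in the group is at most $1+\tau-\sigma\le2\tau$, so $\sigma\le2\tau N\le1/2$. This is a contradiction, and hence all $\lfloor F\rfloor N$ variables are nonzero. ∎
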